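\documentclass[11pt, twoside]{amsart}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath}
\usepackage{hyperref}

\newtheorem{theor}{Theorem}[section]
\newtheorem{lem}[theor]{Lemma}
\newtheorem{prop}[theor]{Proposition}
\newtheorem{cor}[theor]{Corollary}
\theoremstyle{definition}
\newtheorem{defin}[theor]{Definition}
\newtheorem{exam}[theor]{Example}
\newtheorem{rem}[theor]{Remark}
\newtheorem{assump}[theor]{Assumption}
\numberwithin{equation}{section}

\newcommand{\es}{\emptyset}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcM}{\mathcal{M}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcU}{\mathcal{U}}
\newcommand{\mfO}{\mathfrak{O}}
\newcommand{\mbC}{\mathbf{C}}
\newcommand{\mbW}{\mathbf{W}}
\newcommand{\mbY}{\mathbf{Y}}
\newcommand{\mbbE}{\mathbb{E}}
\newcommand{\mbbN}{\mathbb{N}}
\newcommand{\mbbP}{\mathbb{P}}
\newcommand{\mbbQ}{\mathbb{Q}}
\newcommand{\mbbV}{\mathbb{V}}
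\newcommand{\one}{\mathbf{1}}
\newcommand{\rng}{\mathrm{rng}}
\newcommand{\am}{\mathrm{am}}
\newcommand{\tp}{\mathrm{tp}}

\title[Distributions with asymptotic elimination]
{A classification of the distributions with asymptotic elimination of
unconditional continuous aggregation functions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\begin{abstract}
Koponen and Weitk\"amper gave a sufficient condition for asymptotic elimination of aggregation
functions. We determine all sequences of probability distributions, over a finite relational
signature, for which elimination is possible when the aggregation functions are continuous and
range over the whole domain. They are the sequences for which, for each $k$, with high probability
and over every choice of $k$ parameters, the random structure has a quasirandom expansion that
follows one of finitely many finite quantifier-free sampling schemes.
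No finiteness is assumed of the sublogic to which formulas are reduced.
The main step shows that an exchangeable random structure in a finite signature is a reduct of
the output of such a scheme as soon as each of its rooted densities, separately, takes finitely
many values. This also gives a qualitative hypergraph regularity lemma for every asymptotic class
of finite structures, with a number of parts that does not depend on the error.
\end{abstract}

\maketitle

\section{Introduction}

\noindent
In logics with truth values in $[0,1]$, aggregation functions such as the arithmetic mean
do the work of quantifiers. Convergence laws for such logics are usually proved by showing that,
on a large random structure, every formula has nearly the same values as a simpler one.
See \cite{ABL, Jae, Kop, KT, KW1, KW2}, and \cite{BZ, KL} for related results.

Koponen and Weitk\"amper \cite{KW} separated what is general in these proofs from what depends
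on the distributions. They consider a logic $PLA^*$, an arbitrary sequence $\mbbP_n$ of
distributions on finite structures, and an arbitrary set $L_0$ of 0/1-valued formulas.
Their Assumption~5.5 says roughly that the frequency of any $L_0$-formula over a tuple of
parameters is close to one of finitely many numbers, and that $L_0$-formulas tell which one.
Their Theorem~5.9 then reduces suitably continuous aggregations to ``$L_0$-basic'' formulas.
The assumption has to be verified anew in each context, and its scope was left undetermined.
So we ask: {\em for which sequences $\mbbP_n$ is there any $L_0$ that makes elimination possible?}

We answer this for aggregation functions that are continuous at all parameters and are applied
without a condition, that is, over the whole domain. By a {\em network} we will mean the
following finite scheme for sampling a structure. First decide the atomic facts about single
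elements, then those about pairs, and so on. The choices are independent, with probabilities
that depend only on the quantifier-free facts already decided about the elements concerned.
Theorem~\ref{main} says that elimination is possible if and only if the following holds.
\begin{quote}
For every $k$ there are finitely many networks such that, with high probability, for every
$k$-tuple of parameters, the random structure with these parameters named has an expansion whose
sampling statistics are asymptotically those of one of the networks.
\end{quote}
Thus, up to hidden relations, quasirandomness is the only source of elimination.
The theorem also shows that the unconditional case of the assumption of \cite{KW} is necessary,
and that $L_0$ can always be chosen with only finitely many asymptotically inequivalent formulas
in each tuple of variables. The necessity of these conditions applies to every logic between
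the unconditional means and $PLA^*$.

The core is Theorem~\ref{representation}. If each rooted density of an exchangeable random
structure in a finite signature takes finitely many values, then the structure is a reduct of one
sampled by a network. The hypothesis concerns one density at a time. There are infinitely many
densities with given roots, and nothing says in advance that they span a finite-dimensional
space, or that they distinguish only finitely many kinds of tuples.
These statements are part of the conclusion, and they fail for infinite signatures.
The distinction matters, because a hypothesis about one formula at a time is all that the
framework of \cite{KW} provides. It is also all that one gets from the counting theorem for
definable sets in finite fields \cite{CDM}, or from the definition of an asymptotic class
\cite{Elw, MS}.

The closest earlier results concern graphs or fields. Freedman, Lov\'asz and Schrijver
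\cite{FLS} and Lov\'asz and Szegedy \cite{LS} obtain finite models of graph parameters from rank
conditions on connection matrices. Tao's algebraic regularity lemma \cite{Tao} splits a graph
definable in a finite field into boundedly many quasirandom pieces. Pillay and Starchenko
\cite{PS} gave a model-theoretic proof that applies to measurable structures, and D\v{z}amonja and
Toma\v{s}i\'c \cite{DT} described the corresponding graph limits. Chevalier and Levi \cite{CL}
proved a hypergraph version for finite fields and difference fields by algebraic geometry.
Corollary~\ref{regularity} covers all arities and all asymptotic classes. Unlike Tao's lemma it
gives neither a rate nor definable parts. A second application, Corollary~\ref{categorical},
is that a one-dimensional measurable structure with a finite relational signature and trivial
algebraic closure must be $\omega$-categorical.

For graphs it is enough to partition the vertices. In higher arity one must also find hidden
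relations on pairs, triples and so on, and the visible structure does not determine them
(Example~\ref{two-graph}). We construct them in three steps. First we show that densities stay
finite-valued when parts of the Aldous--Hoover representation are resampled. Then we attach
to each tuple finitely many resampled witnesses, conditioned to represent all relevant cases.
Finally we use the witnesses to lower the arity. The first step builds on the argument, familiar
from the graph case, that a separable space with finitely many distances is discrete.
The use of witnesses is modelled on proofs of higher amalgamation over models in stable
theories, as in \cite{DKM}.

Section~\ref{logic} recalls the logic. Section~\ref{laws} defines networks and states the
representation theorem, which is proved in Section~\ref{proof of representation}.
Section~\ref{classification} contains the classification and its applications.

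\subsection*{Notation and terminology}

We write $\mbbN=\{0,1,\ldots\}$, $\mbbN^+=\mbbN\setminus\{0\}$ and $[k]=\{1,\ldots,k\}$.
The set of entries of a tuple $\bar a$ is $\rng(\bar a)$, and $A$ is the domain of a
structure $\mcA$. Unless stated otherwise, signatures are finite and relational; symbols of
arity~0 are allowed. ``Quantifier-free'' refers to first-order formulas.
A random variable is {\em finite-valued} if it almost surely lies in some fixed finite set.

\section{Logic with aggregation functions}\label{logic}

\noindent
The notions in this section come from \cite{KW}. Fix a signature $\sigma$, finite sets $D_n$
of strictly increasing size, sets $\mbW_n$ of $\sigma$-structures with domain $D_n$, and
probability distributions $\mbbP_n$ on $\mbW_n$.
{\em With high probability} means with $\mbbP_n$-probability tending to~1.

An {\em aggregation function} $F$ maps $m$-tuples of finite nonempty lists of numbers in $[0,1]$
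to $[0,1]$ and ignores the order within each list. Formulas of $PLA^*(\sigma)$ are built from
constants in $[0,1]$ and atomic first-order formulas by continuous connectives
$[0,1]^m\to[0,1]$ and by the construction
\[
F(\varphi_1,\ldots,\varphi_m:\bar y:\chi_1,\ldots,\chi_m).
\]
This applies $F$ to the lists of values of the $\varphi_i$, where the $i$th list is taken over
the tuples $\bar y$ that give $\chi_i$ the value~1. (The value is 0 if some list is empty.)
The aggregation is {\em unconditional} if every $\chi_i$ is the constant $\top=1$.

\begin{defin}{\bf (Continuous aggregation)}
A sequence of lists of strictly increasing length is {\em convergence testing} for distinct
numbers $c_1,\ldots,c_s$ and frequencies $\alpha_1,\ldots,\alpha_s$ if the following holds for all
disjoint open intervals $I_j\ni c_j$: eventually all entries lie in $\bigcup_jI_j$, and the
proportion of entries in $I_j$ tends to $\alpha_j$.
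We call $F$ {\em continuous} if it is ct-continuous for all parameters
\cite[Definition~4.2]{KW}. This means that if two sequences of arguments of $F$ are, in each
coordinate, convergence testing for the same parameters, then the difference between the values
of $F$ tends to~0. Let $coPLA^*(\sigma)$ consist of the formulas in which every aggregation is
unconditional and uses a continuous function.
\end{defin}

\noindent
The arithmetic mean $\am$ is continuous. Comparing a sequence with its subsequences shows that a
continuous $F$ converges along convergence testing arguments, to a limit that depends only on
the parameters.

\begin{defin}{\bf (Asymptotic equivalence and basic formulas)}
Formulas $\varphi(\bar x)$ and $\psi(\bar x)$ are {\em asymptotically equivalent} if, for every
$\varepsilon>0$, with high probability their values differ by at most $\varepsilon$ at all tuples.
Let $L_0\subseteq PLA^*(\sigma)$ be a set of 0/1-valued formulas. An {\em $L_0$-basic} formula has
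the form $\bigwedge_{i=1}^s(\varphi_i(\bar x)\to c_i)$, where $\varphi_i\in L_0$, $c_i\in[0,1]$, and
with high probability every tuple satisfies some $\varphi_i$. Its value is the least $c_i$ for which
$\varphi_i$ holds, and 1 if there is none.
\end{defin}

\noindent
Here is the unconditional case of \cite[Assumption~5.5]{KW}. We omit a clause about empty
conditions, which holds as soon as $L_0$ contains the constant $\bot=0$.

\begin{assump}\label{assumption}
The set $L_0\subseteq PLA^*(\sigma)$ is 0/1-valued and has the following properties.
\begin{enumerate}
\item[(a)] Each formula without aggregation is asymptotically equivalent to an $L_0$-basic formula.
\item[(b)] Given $\varphi_1(\bar x,\bar y),\ldots,\varphi_m(\bar x,\bar y)\in L_0$, there are
$\theta_1(\bar x),\ldots,\theta_s(\bar x)\in L_0$ and numbers $\alpha_{i,j}$ such that, for every
$\varepsilon>0$, the following holds with high probability. The $\theta_i$ partition
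$D_n^{|\bar x|}$, and if $\theta_i(\bar a)$ holds then the proportion of $\bar b$ satisfying
$\varphi_j(\bar a,\bar b)$ is within $\varepsilon$ of $\alpha_{i,j}$.
\end{enumerate}
\end{assump}

\begin{defin}{\bf (Densities)}
For a quantifier-free $\varphi(\bar x,\bar y)$ and a finite structure $\mcA$, the {\em density}
$t^\mcA_\varphi(\bar a)$ with {\em roots} $\bar a$ is the proportion of $\bar b\in A^{|\bar y|}$ with
$\mcA\models\varphi(\bar a,\bar b)$. It is the value of the formula $\am(\varphi:\bar y:\top)$.
\end{defin}

\section{Exchangeable laws and networks}\label{laws}

\begin{defin}{\bf (Laws)}
A {\em law} over $\sigma$ is a probability measure on the $\sigma$-structures with domain $\mbbN^+$
that is invariant under permutations of $\mbbN^+$. It is {\em dissociated} if the restrictions to
disjoint sets are independent. An event is {\em finitary} if it depends only on the restriction
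to a finite set. Let $d(\mu,\nu)=\sum_{l\geq1}2^{-l}d_l(\mu,\nu)$, where $d_l$ is the total variation
distance between the restrictions to $[l]$. This makes the laws over $\sigma$ a compact metric space.

For a finite structure $\mcA$, choose $b_1,b_2,\ldots\in A$ independently and uniformly, and let
$R(i_1,\ldots,i_r)$ hold when $\mcA\models R(b_{i_1},\ldots,b_{i_r})$. The resulting law is
denoted by $\mu_\mcA$.
\end{defin}

\noindent
Each $\mu_\mcA$ is dissociated, and so is every limit of such laws.

For a finite set $S$, an {\em $S$-layer} assigns truth values to all atoms $R(\bar a)$ with
$\rng(\bar a)=S$. A structure is the same thing as the family of its layers.
We use the Aldous--Hoover theorem in the following form \cite[Theorem~7.22]{Kal}.
For every law $\mu$ there are Borel functions $f_j$, independent uniform variables
$\xi_T\in[0,1]$ indexed by the finite sets $T\subseteq\mbbN^+$, and a structure $X$ with law $\mu$, such
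that almost surely
\begin{equation}\label{AH}
X(e)=f_j\big((\xi_{e(V)})_{V\subseteq[j]}\big)
\qquad\text{for all injective } e:[j]\to\mbbN^+ .
\end{equation}
Here $X(e)$ is the layer of $X$ on $\rng(e)$, read as a $[j]$-layer by means of $e$.

\begin{defin}{\bf (Densities of a law)}
Let $\varphi(\bar x,\bar y)$ be quantifier-free with $|\bar x|=k$. Let $t_\varphi$ be the conditional
probability, given $(\xi_T)_{T\subseteq[k]}$, that $X\models\varphi(1,\ldots,k,\bar b)$, where $\bar b$ is
an injective tuple disjoint from $[k]$. We say that $\mu$ has {\em finite-valued densities} if every
$t_\varphi$ is finite-valued.
\end{defin}

\begin{lem}\label{moments}
(i) The distribution of $t_\varphi$ depends only on $\mu$, and a mixture of laws gives the
corresponding mixture of distributions.\\
(ii) If $|A_n|\to\infty$ and $\mu_{\mcA_n}\to\mu$, then $t_\varphi^{\mcA_n}(\bar a)$, for uniformly random
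$\bar a$, converges in distribution to $t_\varphi$.\\
(iii) A law has at most one representation as a countable mixture, with positive weights, of
distinct dissociated laws.
\end{lem}

\begin{proof}
For disjoint injective tuples $\bar b_1,\ldots,\bar b_m$ outside $[k]$, conditional independence gives
\begin{equation}\label{moment formula}
\mbbE\, t_\varphi^m=\mu\Big(\bigwedge_{i=1}^m\varphi(1,\ldots,k,\bar b_i)\Big).
\end{equation}
The $m$th moment of $t_\varphi^\mcA(\bar a)$ is given by the same expression for $\mu_\mcA$, up to an
error $O(1/|A|)$. As the variables are bounded, (i) and (ii) follow. For (iii), let $\nu$ be a random
component of the mixture and let $H_1,\ldots,H_m$ be finitary events. Then $\mbbE\prod_i\nu(H_i)$ is the
$\mu$-probability that copies of the $H_i$ on disjoint sets all hold. So $\mu$ determines the joint
distribution of the countably many numbers $\nu(H)$, and hence that of $\nu$.
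\end{proof}

\begin{defin}{\bf (Networks)}
Let $\tau$ be a signature of maximal arity $r$. A {\em network} $\mcN$ over $\tau$ has one rule for
each $j=0,\ldots,r$. The rule assigns a probability distribution on $[j]$-layers to every family
of layers on the proper subsets of $[j]$, and it commutes with permutations of $[j]$.
The law $\mu_\mcN$ is obtained by drawing the layers in order of size. Given the smaller layers, those
of size $j$ are independent, and the layer on $S$ follows the rule applied to the layers on the proper
subsets of $S$.

The network is {\em pure} if its $\es$-layer is deterministic. A finite $\tau$-structure $\mcA$ is
{\em $\varepsilon$-quasirandom for $\mcN$} if $d(\mu_\mcA,\mu_\mcN)<\varepsilon$.
\end{defin}

\noindent
The law of a pure network is dissociated, and the law of any network is a finite mixture of laws of
pure networks. With uniform choices among the allowed layers, this is the sampling procedure of
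Kruckman \cite[Theorem~3.10]{Kru}. A layer need not be symmetric, so the random tournament is
included; compare the order variables of \cite{CT}.

\begin{theor}\label{representation}
A law over a finite relational signature $\sigma$ has finite-valued densities if and only if it is
the $\sigma$-reduct of $\mu_\mcN$ for a network $\mcN$ over some finite signature $\tau\supseteq\sigma$.
\end{theor}

\begin{exam}\label{two-graph}{\bf (Hidden relations are needed)}
In the random graph with edge probability $1/2$, let $R$ hold of three distinct vertices if they
span an odd number of edges, and forget the graph. By the theorem this law has finite-valued
densities. It is not the law of a network over $\{R\}$: such a network would make the layers on
triples independent, whereas every four vertices contain an even number of $R$-triples.
The graph cannot be recovered from $R$, since complementing all edges at one vertex does not change $R$.
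\end{exam}

\begin{exam}{\bf (No bound on the number of variables suffices)}
Let $\sigma=\{E,R\}$ and $m\geq2$. Give each vertex $v$ an independent uniform colour $i(v)\in[m]$ and an
independent uniform number $s(v)\in[0,1]$. Give each pair $\{u,v\}$ a vector
$\omega_{uv}\in\{0,1\}^m$ that has odd parity with probability $s(u)s(v)$ and is uniform given its
parity. Let $E$ be equality of colour, and for distinct $u,v,z$ let $R(u,v,z)$ hold if
$\omega_{uv}(i(z))=1$.

Any $m-1$ coordinates of $\omega_{uv}$ are uniform, whatever $s(u)$ and $s(v)$ are. So a density
involving at most $m$ variables depends only on the colours of the roots and the vectors on pairs of
roots, and is finite-valued. Now consider the formula saying that $z_1,\ldots,z_m$ have different
colours and that an odd number of the $R(x,y,z_i)$ hold. Its density at the root $x$ is
$m!\,m^{-m}s(x)/2$, which is not finite-valued.
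\end{exam}

\section{From finite-valued densities to networks}\label{proof of representation}

\noindent
This section proves Theorem~\ref{representation}. One direction is short. Under $\mu_\mcN$ the events
in \eqref{moment formula} are independent given the $\tau$-structure on $[k]$. So $t_\varphi$ has the
same moments as a function of this structure, and is finite-valued.

For the other direction, fix $\mu$ with finite-valued densities and functions $f_j$ as in \eqref{AH}.
We enlarge the probability space so that any variable $\xi_S$ can be resampled together with all
variables indexed by supersets of $S$.

Let $\mbbV=\mbbN^+\cup\Pi$, where $\Pi$ is a countably infinite set of {\em auxiliary} vertices.
The two kinds of vertices are treated alike until Section~\ref{witnesses}. A {\em labelling} of a
finite set $T\subseteq\mbbV$ is a map $\alpha$ from the nonempty subsets of $T$ to $\mbbN$. Take
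independent uniform variables $\xi_{T,\alpha}$ for all such pairs, and write
$\Xi_T=(\xi_{T,\alpha})_\alpha$. For an injective $e:[j]\to\mbbV$ and a labelling $\alpha$ of $\rng(e)$, put
\[
X^\alpha(e)=f_j\big((\xi_{e(V),\,\alpha\restriction e(V)})_{V\subseteq[j]}\big),
\]
where $\alpha\restriction T$ is the restriction of $\alpha$ to the subsets of $T$. The zero labellings
give a structure $X$ with law $\mu$. An {\em indicator} will mean a function $\one[X^\alpha(e)=\lambda]$,
where $\lambda$ is a layer.

For nonempty $S$, let $E_S$ denote integration over all $\Xi_T$ with $T\supseteq S$, and write $E_v$ for
$E_{\{v\}}$. Permutations of $\mbbV$ act on the variables, and hence on functions of them. Functions are
identified if they agree almost surely. For a finite-valued function we always use a Borel version
with finite range that involves only the variables stated.

\subsection{Averaging algebras}

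\begin{defin}{\bf (Tame algebras)}
Fix a colouring of $\mbbV$ with infinite colour classes. An {\em averaging algebra} is a real algebra of
bounded functions, each depending on finitely many $\xi_{T,\alpha}$, that contains the constants and is
closed under all $E_v$ and all colour-preserving permutations. It is {\em tame} if all its members
are finite-valued.
\end{defin}

\noindent
By polynomial interpolation, any real function of finitely many members of a tame algebra is again a
member. In particular a finite tuple of members can be coded by a single member.

\begin{lem}\label{closure}
A tame averaging algebra $\mfO$ is closed under every $E_S$.
\end{lem}

\begin{proof}
We use induction on $|S|$, the case $|S|=1$ being part of the definition. Let $S=U\cup\{z\}$ with
$U\neq\es$ and $z\notin U$. Let $g\in\mfO$ involve only vertices in $M\cup\{z\}$, where $U\subseteq M$ and
$z\notin M$. For $v\notin M$ of the same colour as $z$, let $g_v$ be the copy of $g$ with $z$ replaced
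by $v$, and let $h_v=E_{U\cup\{v\}}g_v$. We must show that $h_z\in\mfO$. We can write
$h_v=h(\theta,\eta,\rho_v)$, where
\[
\theta=(\Xi_T)_{U\subseteq T\subseteq M},\qquad
\eta=(\Xi_T)_{U\not\subseteq T\subseteq M},\qquad
\rho_v=(\Xi_{T\cup\{v\}})_{U\not\subseteq T\subseteq M}.
\]
Regard $\hat h_v=h(\cdot,\eta,\rho_v)$ as a vector in the separable space $L^2(d\theta)$. For $v\neq v'$
we have
\[
p_{vv'}:=E_U(g_vg_{v'})=\langle\hat h_v,\hat h_{v'}\rangle .
\]
By induction $p_{vv'}\in\mfO$, so it almost surely lies in a finite set $C$.

Given $\eta$, the vectors $\hat h_v$ are independent with a common distribution $\nu_\eta$. For almost
every $\eta$, continuity shows that all inner products of vectors in the support of $\nu_\eta$ lie in
$C$, including the product of a vector with itself. Only finitely many distances therefore occur in
the support. So the support is discrete, and each of its points is an atom.

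Take two further vertices $z',z''$. The function
\[
E_{z''}\big((p_{zz''}-p_{z'z''})^2\big)=\int\langle\hat h_z-\hat h_{z'},u\rangle^2\,d\nu_\eta(u)
\]
belongs to $\mfO$. As $\hat h_z$ and $\hat h_{z'}$ are almost surely atoms, it vanishes exactly when they
are equal. Hence $I=\one[\hat h_z=\hat h_{z'}]$ belongs to $\mfO$, and $E_{z'}I>0$ almost surely. Since $I$
depends only on $\eta,\rho_z,\rho_{z'}$,
\[
E_{z'}(Ig_{z'})=E_{z'}(Ih_{z'})=E_{z'}(Ih_z)=h_z\,E_{z'}I .
\]
So $h_z$ is a quotient of two members of $\mfO$, and belongs to $\mfO$.
\end{proof}

\begin{lem}\label{classes}
Let $\mfO$ be a tame averaging algebra, let $M_0\subseteq M\subseteq\mbbV$ be finite, and let $\mcU$ be a family
of nonempty subsets of $M_0$. Call a set {\em high} if it contains a member of $\mcU$. Among the $\Xi_T$
with $T\subseteq M$, let
\begin{itemize}
\item $\theta$ consist of those with $T\subseteq M_0$ and $T$ high,
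\item $\eta$ consist of those with $T\subseteq M_0$ and $T$ not high, and
\item $\rho$ consist of those with $T\not\subseteq M_0$ and $T$ not high.
\end{itemize}
Let $G=G(\theta,\eta,\rho)$ be a finite tuple of members of $\mfO$. Given $\eta$, write $\rho\sim\rho'$ if
$G(\theta,\eta,\rho)=G(\theta,\eta,\rho')$ for almost every $\theta$.
\begin{enumerate}
\item[(i)] If $\rho'$ is the copy of $\rho$ obtained by moving $M\setminus M_0$ to new vertices of the same
colours, then $\one[\rho\sim\rho']\in\mfO$.
\item[(ii)] There is a finite set $C\subseteq(0,1]$ that almost surely contains the measure of the class
of $\rho$. So, for almost every $\eta$, at most $1/\min C$ classes cover almost all $\rho$.
\end{enumerate}
\end{lem}

\begin{proof}
The function
\[
\Delta(\eta,\rho,\rho')=\Big(\prod_{U\in\mcU}E_U\Big)\one[G(\theta,\eta,\rho)\neq G(\theta,\eta,\rho')]
\]
belongs to $\mfO$ by Lemma~\ref{closure}. It vanishes exactly when $\rho\sim\rho'$, which gives~(i).
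By tameness there is $\delta>0$ such that almost surely $\Delta\notin(0,\delta)$. For fixed $\eta$, $\Delta$
is a separable pseudometric, so the open $\delta$-ball around almost every $\rho$ has positive measure.
Almost surely this ball differs from the class of $\rho$ by a null set. The measure of the class is
thus almost surely positive. It is finite-valued, because it is obtained from $\one[\rho\sim\rho']$ by
applying $E_v$ for the new vertices $v$.
\end{proof}

\subsection{Resampling preserves finiteness}

From now on $\mfO$ is the averaging algebra generated by all indicators, for the colouring with one colour.

\begin{prop}\label{tame}
The algebra $\mfO$ is tame.
\end{prop}

\begin{proof}
The algebra is the linear span of the functions
\begin{equation}\label{span}
g=\mbbE\big[h\mid(\Xi_T)_{T\subseteq M_0}\big],
\end{equation}
where $M_0$ is finite and $h$ is a product of indicators. Indeed, these functions are closed under
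permutations and under the $E_v$. To multiply two of them, first move the vertices that are integrated
out to disjoint sets of new vertices, and then use conditional independence.

Let $c$ be a colouring of $\mbbV$ with infinite classes, and let $\Gamma$ be a finite family of nonempty
finite sets of colours. Call the indicator of $X^\alpha(e)=\lambda$ {\em $\Gamma$-admissible} if $c$ is
injective on $\rng(e)$ and $\alpha(T)=0$ whenever $c(T)\notin\Gamma$. Let $\mfO_\Gamma$ be the span of the
functions \eqref{span} with $\Gamma$-admissible factors. As above, it is an averaging algebra for $c$.
Any function \eqref{span} lies in some $\mfO_\Gamma$, since we may choose $c$ injective on the vertices
involved. So it suffices to show, by induction on $|\Gamma|$, that $\mfO_\Gamma$ is tame.

For $\Gamma=\es$ the functions \eqref{span} are densities of $\mu$, and the hypothesis applies. Suppose that
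$\mfO_\Gamma$ is tame and $\gamma\notin\Gamma$. Let $g$ be as in \eqref{span}, with
$(\Gamma\cup\{\gamma\})$-admissible factors and with all vertices in a finite set $M\supseteq M_0$. Call $U$ a
{\em $\gamma$-set} if $c$ maps $U$ bijectively onto $\gamma$. A set on which $c$ is injective contains at most
one $\gamma$-set. Write $h=h_0\cdots h_s$, where $h_l$ collects the factors whose $\gamma$-set has label $l$.
Factors without a $\gamma$-set are put in $h_0$.

Consider the variables $\xi_{T,\alpha}$ with $T\subseteq M$ and $c$ injective on $T$. Split those for which $T$
contains no $\gamma$-set into $\eta$ and $\rho$, according as $T\subseteq M_0$ or not. In the same way, split those
for which $T$ contains a $\gamma$-set with label $l$ into $\theta^l$ and $\zeta^l$. Changing this label
identifies each $(\theta^l,\zeta^l)$ with an independent copy of $(\theta^0,\zeta^0)$. We have
$h_l=H_l(\theta^l,\zeta^l,\eta,\rho)$, where $H_l(\theta^0,\zeta^0,\eta,\rho)$ is a product of
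$\Gamma$-admissible indicators. Put
\[
G_l(\theta^0,\eta,\rho)=\int H_l(\theta^0,\zeta^0,\eta,\rho)\,d\zeta^0 .
\]
This integration is the product of the $E_S$ over the sets $S\subseteq M$ that contain a $\gamma$-set and are not
contained in $M_0$. So $G_l\in\mfO_\Gamma$ by Lemma~\ref{closure}. By independence of the $\zeta^l$,
\[
g=\int\prod_{l=0}^sG_l(\theta^l,\eta,\rho)\,d\rho .
\]
Apply Lemma~\ref{classes} in $\mfO_\Gamma$ to $(G_0,\ldots,G_s)$, where $\mcU$ consists of the $\gamma$-sets in
$M_0$. For almost every $\eta$, the classes of positive measure have representatives
$\rho_1,\ldots,\rho_p$ and measures $q_1,\ldots,q_p\in C$, with $p\leq1/\min C$. By Fubini's theorem,
\[
g=\sum_{i=1}^pq_i\prod_{l=0}^sG_l(\theta^l,\eta,\rho_i)
\]
for almost all $\theta^0,\ldots,\theta^s$. The right side lies in a finite set that does not depend on $\eta$.
\end{proof}

\subsection{Witnesses}\label{witnesses}

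Finitely many independent samples may miss a class of positive measure. We will therefore condition
on the samples meeting every class. The next definition lets us do this at all tuples at once.
Permutations of $\mbbN^+$ are extended to $\mbbV$ by the identity on $\Pi$.

\begin{defin}{\bf (Weights)}
A {\em weight} is a family $w=(w_T)$ of nonnegative members of $\mfO$, indexed by the nonempty finite sets
$T\subseteq\mbbV$, with the following properties.
\begin{enumerate}
\item[(a)] $w_T$ depends only on $(\Xi_S)_{S\subseteq T}$, and $E_Tw_T=1$.
\item[(b)] Every permutation $\pi$ of $\mbbN^+$ maps $w_T$ to $w_{\pi(T)}$, and $w_T=1$ outside finitely
many orbits of sets $T$.
\end{enumerate}
The measure $\mbbQ_w$ is obtained by drawing $\Xi_\es$ uniformly, and each other $\Xi_T$, after all $\Xi_S$ with
$S\subsetneq T$, with conditional density $w_T$.

A function or weight is {\em below $N$} if it involves only variables all of whose labels are less
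than $N$. A weight is {\em $N$-fresh} if each $w_T$ depends on $\Xi_T$ only through variables
$\xi_{T,\alpha}$ with $\alpha(T)\geq N$.
\end{defin}

\noindent
Every weight is below some $N$. The measure $\mbbQ_w$ is invariant under permutations of $\mbbN^+$, and for
finite $M$ it gives $(\Xi_T)_{T\subseteq M}$ the density $\prod_{\es\neq T\subseteq M}w_T$. So an almost sure
statement about finitely many variables remains almost sure under $\mbbQ_w$.

\begin{lem}\label{product}
Let $w$ be a weight below $N\geq1$ and let $w'$ be an $N$-fresh weight. Then $ww'=(w_Tw'_T)$ is a weight, and
the variables below $N$ have the same joint distribution under $\mbbQ_{ww'}$ as under $\mbbQ_w$. A statement
about finitely many variables that is almost sure under $\mbbQ_w$ or $\mbbQ_{w'}$ is almost sure under $\mbbQ_{ww'}$.
\end{lem}

\begin{proof}
Given the $\Xi_S$ with $S\subsetneq T$, the functions $w_T$ and $w'_T$ depend on disjoint sets of coordinates of
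$\Xi_T$. So their product integrates to 1, and the coordinates below $N$ have conditional density $w_T$.
This density involves only variables below $N$. The last statement follows from the formula for the
densities.
\end{proof}

\noindent
Let $K$ be a finite nonempty family of finite subsets of $\mbbN^+$ that is closed under subsets. A function is
{\em supported by $K$} if it depends only on the $\Xi_T$ with $T\cap\mbbN^+\in K$. It is {\em supported by a set
$U$} if it is supported by the family of subsets of $U$.

\begin{prop}\label{key}
Let $Y\in\mfO$ be supported by $K$, and let $N\in\mbbN^+$. Then there are an $N$-fresh weight $w$ and finitely
many members of $\mfO$, each supported by a single set in $K$, such that $\mbbQ_w$-almost surely $Y$ is a
function of these members.
\end{prop}

\begin{proof}
We use induction on $|K|$. For $K=\{\es\}$ take $w=1$. Otherwise let $U\neq\es$ be maximal in $K$.
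Increasing $N$, we may assume that $Y$ is below $N$.

Let $\beta$ be a map from the nonempty finite subsets of $\mbbV$ to $\mbbN$. Write $g^\beta$ for the result of
replacing each $\xi_{T,\alpha}$ in $g$ by $\xi_{T,\,\alpha+N(\beta\restriction T)}$. This substitution is injective
on the variables, maps indicators to indicators, and commutes with every $E_S$. Hence it preserves $\mfO$,
supports, and almost sure statements. Let $\delta_T$ be the map with value 1 at $T$ and 0 elsewhere.

\smallskip\noindent
{\em Step 1: a copy on auxiliary vertices.}
Let $M\supseteq U$ be a finite set containing all vertices involved in $Y$, and put $M_0=U\cup(M\cap\Pi)$.
As $U$ is maximal, $Y=Y(\theta,\eta,\rho)$ in the notation of Lemma~\ref{classes} with $\mcU=\{U\}$. Form the copy
$\rho'$ by moving $M\setminus M_0$ to a set $B\subseteq\Pi\setminus M$. Put
\[
Y'=Y(\theta,\eta,\rho'),\qquad I=\one[\rho\sim\rho'] .
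\]
Both functions belong to $\mfO$ and are below $N$. The function $Y'$ is supported by $U$. The function $I$ involves
only variables of $Y$ and $Y'$ outside $\theta$, so it is supported by $K\setminus\{U\}$. Almost surely,
\begin{equation}\label{copy}
I=1\ \Longrightarrow\ Y=Y' .
\end{equation}
Write $\rho'=(\Xi_{V_1},\ldots,\Xi_{V_s})$ with $|V_1|\leq\ldots\leq|V_s|$. The $V_i$ are the subsets of
$M_0\cup B$ that meet $B$ and do not contain $U$. Let
\[
I_i=E_{V_{i+1}}\cdots E_{V_s}I\in\mfO .
\]
Then $I_s=I$, and $I_i$ does not depend on $\Xi_T$ for any $T\supsetneq V_i$. Moreover $I_0$ is the measure of the
class of $\rho$, so $I_0>0$ almost surely.

\smallskip\noindent
{\em Step 2: the weight.}
Write $I_i=I_i(u,\eta_i,\rho_i)$. Here $u$ consists of the coordinates of $\Xi_{V_i}$ below $N$, $\eta_i$ consists
of the variables indexed by proper subsets of $V_i$, and $\rho_i$ consists of the other variables of $I_i$.
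Given $\eta_i$, write $u\approx_iu'$ if $I_i(u,\eta_i,\cdot)=I_i(u',\eta_i,\cdot)$ almost everywhere.

Apply Lemma~\ref{classes} to $I_i$, with $V_i$ in place of $M_0$ and with $\mcU=\{V_i\}$. It gives boundedly many
classes of $\rho_i$. By Fubini's theorem, for almost every $u$ the finite-valued function $I_i(u,\eta_i,\cdot)$ is
almost everywhere constant on each class. So boundedly many $\approx_i$-classes cover almost all $u$.
Also, for $j\neq j'$, the event $u^{j\delta_{V_i}}\approx_iu^{j'\delta_{V_i}}$ has its characteristic function in
$\mfO$. Indeed, it says that $|I_i^{j\delta_{V_i}}-I_i^{j'\delta_{V_i}}|$ becomes 0 when $E_v$ is applied for all
$v\in(M\cup B)\setminus V_i$.

Let $T$ be the image of some $V_i$ under a permutation of $\mbbN^+$, and let $u_T$ consist of the coordinates of
$\Xi_T$ below $N$. Let $\approx_T$ be the common refinement of the images of the relations $\approx_i$, for all $i$,
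under all permutations of $\mbbN^+$ that map $V_i$ onto $T$. There are finitely many such images. Choose $m$ so that,
for every such $T$, almost surely at most $m$ classes of $\approx_T$ cover almost all values of $u_T$.

Let $J_T$ be 1 if the $m$ independent copies $u_T^{\delta_T},\ldots,u_T^{m\delta_T}$ meet every class of positive
measure, and 0 otherwise. Then $E_TJ_T>0$ almost surely. To see that $J_T\in\mfO$, let $\kappa\in\mfO$ be the number
of classes met by the copies. Almost surely, $J_T=1$ if and only if $\kappa$ equals the largest $n$ with
$E_T\one[\kappa=n]>0$. Now put
\[
w'_T=\prod_\beta\big(J_T/E_TJ_T\big)^\beta ,
\]
where $\beta$ ranges over the maps with values in $\{0,\ldots,m\}$ that vanish outside the proper subsets of $T$.
For all other sets $T$ put $w'_T=1$. Different factors of $w'_T$ involve disjoint sets of coordinates of $\Xi_T$, all
with $\alpha(T)\geq N$. Hence $E_Tw'_T=1$. The construction commutes with permutations of $\mbbN^+$, so $w'$ is an
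$N$-fresh weight.

\smallskip\noindent
{\em Step 3: some copy is equivalent to the original.}
If $J_{V_i}=1$, then almost every $u$ is $\approx_i$-equivalent to one of the $m$ copies. By Fubini's theorem,
almost surely
\[
J_{V_i}=1\ \Longrightarrow\ I_{i-1}=\int I_i(u,\eta_i,\rho_i)\,du\ \leq\ \max_{j\in[m]}I_i^{j\delta_{V_i}} .
\]
Let $\mathcal{B}_i$ be the set of maps that take values in $[m]$ on $V_1,\ldots,V_i$ and vanish elsewhere. Apply
the substitution given by $\beta\in\mathcal{B}_{i-1}$ to this implication. The function $J_{V_i}^\beta$ occurs in one
of the factors of $w'_{V_i}$, so it equals 1 almost surely under $\mbbQ_{w'}$. Hence $\mbbQ_{w'}$-almost surely
\[
I_{i-1}^\beta\leq\max_{j\in[m]}I_i^{\beta+j\delta_{V_i}} .
\]
Starting from $I_0>0$, we find that $\mbbQ_{w'}$-almost surely $I^\beta=1$ for some $\beta\in\mathcal{B}_s$.

Every $V_i$ meets $B$, so $Y^\beta=Y$ for $\beta\in\mathcal{B}_s$. By \eqref{copy}, $I^\beta=1$ implies
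$Y=(Y')^\beta$. Thus $\mbbQ_{w'}$-almost surely $Y$ is a function of the $(Y')^\beta$, which are supported by $U$, and of
the tuple $(I^\beta)_{\beta\in\mathcal{B}_s}$, which is supported by $K\setminus\{U\}$. Choose $N'\geq N$ with $w'$ below
$N'$. The induction hypothesis, applied to this tuple and $N'$, gives an $N'$-fresh weight $w''$.
By Lemma~\ref{product}, $w=w'w''$ is as required.
\end{proof}

\subsection{Lowering the arity}

Consider a random structure $Z$ with domain $\mbbN^+$ and a finite signature, defined on our probability space.
Call $Z$ {\em observable} if its definition commutes with permutations of $\mbbN^+$ and the truth value of each atom
$R(\bar a)$ is a member of $\mfO$ supported by $\rng(\bar a)$. A structure or network has {\em height at most $k$}
if it makes all atoms with more than $k$ distinct entries false.

The restriction of $X$ to $\mbbN^+$ is observable, and it has finite height because $\sigma$ is finite. So the case
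$w=1$ of the next proposition completes the proof of Theorem~\ref{representation}.

\begin{prop}
Let $Z$ be observable of height at most $k$, and let $w$ be a weight. The law of $Z$ under $\mbbQ_w$ is a reduct of
the law of a network of height at most $k$.
\end{prop}

\begin{proof}
For $k=0$ only the $\es$-layer is random, and there is nothing to prove. Let $k\geq1$, and let $Z^-$ result from $Z$
by making all atoms with $k$ distinct entries false.

For finite $S\subseteq\mbbN^+$ put $\hat\Xi_S=(\Xi_T)_{T\cap\mbbN^+=S}$. Under $\mbbQ_w$, given all $\hat\Xi_S$ with $|S|<k$,
those with $|S|=k$ are independent. Their densities are the finite products $\hat w_S=\prod_{T\cap\mbbN^+=S}w_T$.
So the layers of $Z$ of size $k$ are conditionally independent, and the $[k]$-layer equals $\lambda$ with probability
\[
Y_\lambda=E_{[k]}\big(\hat w_{[k]}\cdot\one[\text{the $[k]$-layer of $Z$ is }\lambda]\big).
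\]
By Lemma~\ref{closure}, $Y=(Y_\lambda)_\lambda$ is a tuple of members of $\mfO$. It is supported by the family of proper
subsets of $[k]$. Let $Y(e)$ be its copy on an injective $e:[k]\to\mbbN^+$. The law of $Z$ is obtained by sampling
$(Z^-,(Y(e))_e)$ and then drawing the layers of size $k$ independently from the distributions $Y(e)$.

Choose $N$ such that $w$, $Y$ and all atoms of $Z$ are below $N$. Proposition~\ref{key} gives an $N$-fresh weight $w'$
and members $Y_1,\ldots,Y_q$ of $\mfO$ that determine $Y$ almost surely under $\mbbQ_{w'}$. Each $Y_i$ is supported by a
set $U_i\subsetneq[k]$, and we may take it to be 0/1-valued. The copies of $Y_i$ under permutations of $\mbbN^+$ define
a relation on injective $|U_i|$-tuples. Let $Z'$ be the expansion of $Z^-$ by these relations. It is observable and has
height at most $k-1$.

By Lemma~\ref{product}, $(Z^-,(Y(e))_e)$ has the same distribution under $\mbbQ_{ww'}$ as under $\mbbQ_w$. Under
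$\mbbQ_{ww'}$, moreover, $Y(e)$ is a fixed function of the layers of $Z'$ on the proper subsets of $\rng(e)$.
By induction, the law of $Z'$ under $\mbbQ_{ww'}$ is a reduct of the law of a network of height at most $k-1$.
Change the rule of this network for size $k$ so that it draws the atoms of $Z$ according to $Y$ and leaves the other
atoms false. On families of lower layers of probability 0, let it leave all atoms false. The rule commutes with
permutations of $[k]$, because the conditional distribution $Y$ almost surely does. The new network has the law of $Z$
as a reduct.
\end{proof}

\section{Asymptotic equivalence to basic formulas}\label{classification}

\noindent
We return to the setting of Section~\ref{logic}. Asymptotic equivalence concerns all tuples, including exceptional
ones that sampling does not see. We therefore need to name parameters.

\begin{defin}{\bf (Naming parameters)}
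The signature $\sigma_k$ has one symbol for each way of filling none, some or all of the places of a symbol of $\sigma$
with variables among $x_1,\ldots,x_k$. Its arity is the number of unfilled places. There is also a symbol of arity 0
for each equation $x_i=x_j$. For $\bar a\in A^k$, let $\mcA_{\bar a}$ be the $\sigma_k$-structure with domain $A$ obtained
by reading $x_i$ as $a_i$.
\end{defin}

\begin{theor}\label{main}
Let $\sigma$ be a finite relational signature and let $D_n$, $\mbW_n$ and $\mbbP_n$ be as in Section~\ref{logic}.
The following are equivalent.
\begin{enumerate}
\item There is a 0/1-valued $L_0\subseteq PLA^*(\sigma)$ such that every formula of $coPLA^*(\sigma)$ is asymptotically
equivalent to an $L_0$-basic formula.
\item Assumption~\ref{assumption} holds for some $L_0$ that is closed under conjunction.
\item For every quantifier-free $\varphi(\bar x,\bar y)$ there is a finite set $C_\varphi$ such that, for every
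$\varepsilon>0$, with high probability all values $t^\mcA_\varphi(\bar a)$ are within $\varepsilon$ of $C_\varphi$.
\item For every $k\in\mbbN$ there are finitely many pure networks, over finite signatures containing $\sigma_k$, such that
for every $\varepsilon>0$ the following holds with high probability: for every $\bar a\in D_n^k$, the structure
$\mcA_{\bar a}$ has an expansion that is $\varepsilon$-quasirandom for one of these networks.
\end{enumerate}
If these conditions hold, then (1) and (2) hold for a single $L_0$ that contains $\bot$, is closed under Boolean
operations, and has, up to asymptotic equivalence, only finitely many formulas in each tuple of variables.
\end{theor}

\noindent
The implication from (3) to (4) comes from a statement without probability distributions.

\begin{theor}\label{finite classes}
Let $\mbC$ be a class of finite structures in a finite relational signature. Suppose that for every quantifier-free
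$\varphi(\bar x,\bar y)$ there is a finite set $C_\varphi$ such that
\[
\max_{\bar a}\ \mathrm{dist}\big(t_\varphi^\mcA(\bar a),C_\varphi\big)\to0\qquad\text{as }|A|\to\infty,\ \mcA\in\mbC .
\]
Then there are finitely many pure networks such that, for every $\varepsilon>0$, every sufficiently large $\mcA\in\mbC$ has
an expansion that is $\varepsilon$-quasirandom for one of them.
\end{theor}

\noindent
Both theorems are proved after the following applications.

\subsection{Applications}

In an asymptotic class \cite{Elw, MS}, the proportion of tuples $\bar b$ satisfying a given first-order formula
$\varphi(\bar a,\bar b)$ is within $o(1)$ of a finite set, uniformly in $\bar a$. We use only this part of the definition.
The finite fields form an example \cite{CDM}.

\begin{cor}\label{regularity}
Fix an asymptotic class and first-order formulas $\psi_1(\bar z,\bar x_1),\ldots,\psi_s(\bar z,\bar x_s)$ in its language.
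There are finitely many pure networks with the following property. For every $\varepsilon>0$, every sufficiently large
member $\mcA$ of the class and every $\bar c\in A^{|\bar z|}$, the structure on $A$ with the relations
$\psi_i(\bar c,\bar x_i)$ has an expansion that is $\varepsilon$-quasirandom for one of the networks.
\end{cor}

\begin{proof}
The class of all these structures satisfies the hypothesis of Theorem~\ref{finite classes}.
\end{proof}

\noindent
The layers of the expansion partition the vertices, pairs, triples and so on, and quasirandomness is the counting
lemma for these partitions. So this is a hypergraph regularity lemma in which the number of parts is independent
of $\varepsilon$.

For the projective families of statistical relational learning \cite{JS} the classification describes each
distribution exactly.

\begin{cor}
Suppose that $D_n=[n]$ and that each $\mbbP_n$ is the restriction to $[n]$ of one law $\mu$. Then the conditions of
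Theorem~\ref{main} hold if and only if $\mu$ is a reduct of the law of a network.
\end{cor}

\begin{proof}
By \eqref{moment formula}, $t_\varphi^\mcA(1,\ldots,k)$ converges in distribution to $t_\varphi$. So (3) implies that $\mu$
has finite-valued densities, and Theorem~\ref{representation} applies.

Conversely, sample from a network and condition on its layers within $\rng(\bar a)$. Discard the fraction $O(1/n)$ of
tuples $\bar b$ that meet $\bar a$ or are not injective. The remaining events $\varphi(\bar a,\bar b)$ have a common
probability, which lies in a fixed finite set. Each is independent of the family of events whose tuples are disjoint
from $\bar b$. So the $2m$th central moment of their average is $O(n^{-m})$. Taking $m>|\bar a|$, Markov's inequality and a
union bound over $\bar a$ give~(3).
\end{proof}

\noindent
For the last application, say that an infinite structure $\mcM$ has a {\em one-dimensional measure} if there is a finitely
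additive probability measure $\mathfrak m$ on the parameter-definable subsets of $M$ with three properties.
\begin{itemize}
\item The null sets are exactly the finite sets.
\item For each first-order $\varphi(\bar x,y)$, the function $\bar a\mapsto\mathfrak m(\varphi(\bar a,\mcM))$ takes finitely
many values, each on a set definable without parameters.
\item Integrations of definable finite-valued functions over different variables commute.
\end{itemize}
Every structure of dimension~1 that is measurable in the sense of \cite{MS} has such a measure.

\begin{cor}\label{categorical}
Let $\mcM$ have a finite relational signature and a one-dimensional measure, and suppose that $\mathrm{acl}(B)=B$ for all
$B\subseteq M$. Then the theory of $\mcM$ is $\omega$-categorical. It is almost surely the theory of a reduct of the infinite
structure sampled by some pure network.
\end{cor}

\begin{proof}
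Iterated integration assigns a probability to each formula in $y_1,y_2,\ldots$. This defines a random complete type,
which we realize by $b_1,b_2,\ldots$ in an elementary extension of $\mcM$. The $b_i$ are almost surely distinct, and the
structure $X$ that they induce has a dissociated law.

Consider a formula $\varphi(\bar b,y)$ with parameters among the $b_i$. If it has measure 0, then its solutions are among
$\bar b$, since the corresponding first-order statement holds in $\mcM$. Otherwise its measure is at least some $\delta>0$
depending only on $\varphi$. The probability that this happens and that $n$ further $b_i$ all fail to satisfy the formula
is at most $(1-\delta)^n$. By the Tarski--Vaught test, almost surely $X\equiv\mcM$.

By \eqref{moment formula}, each $t_\varphi$ has the distribution of the finite-valued function obtained by integrating
$\varphi$ over $\bar y$. By Theorem~\ref{representation} and Lemma~\ref{moments}(iii), the law of $X$ is a reduct of
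$\mu_\mcN$ for a pure network $\mcN$. Almost surely, the structure sampled by $\mcN$ contains only finite substructures of
positive probability, and realizes over each of them all one-point extensions of positive probability. By
back-and-forth, these first-order conditions determine a countable structure up to isomorphism. Reducts of
$\omega$-categorical structures are $\omega$-categorical.
\end{proof}

\subsection{Proof of Theorem~\ref{finite classes}}

We must transfer hidden relations from a limit law to finite structures. The method, conditioning on an infinite set
of auxiliary vertices, is standard in the theory of exchangeability \cite{Aus}. See \cite{ES} for a related transfer by
ultraproducts.

\begin{lem}\label{lifting}
Let $\mu$ be a dissociated law over $\tau\supseteq\sigma$. Suppose that $|A_n|\to\infty$ and that $\mu_{\mcA_n}$ converges to
the $\sigma$-reduct of $\mu$. For every $\varepsilon>0$ and all large $n$, the structure $\mcA_n$ has a $\tau$-expansion $\mcA'_n$
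with $d(\mu_{\mcA'_n},\mu)<\varepsilon$.
\end{lem}

\begin{proof}
Let $Z$ be a structure on $\mbbN^+\cup\Pi$ with law $\mu$, and let $X$ be its $\sigma$-reduct. For finite $S\subseteq\mbbN^+$, let
$Z_S$ and $X_S$ be their restrictions to $S\cup\Pi$. Let $\mathcal G_S$ be the $\sigma$-algebra generated by $X_S$ and the $Z_T$
with $T\subsetneq S$. Let $\mathcal H_S\supseteq\mathcal G_S$ be generated by $X$ and all layers of $Z$ on sets not containing $S$.

Let $H$ be an event about $Z$ on $S\cup\Pi_0$, with $\Pi_0\subseteq\Pi$ finite. A bijection from $\mbbN^+\cup\Pi$ onto $S\cup\Pi$
that fixes $S\cup\Pi_0$ shows that $\mbbP(H\mid\mathcal H_S)$ and $\mbbP(H\mid\mathcal G_S)$ have the same distribution.
They therefore have the same $L^2$-norm, and so they are equal. Thus $Z_S$ is independent of $\mathcal H_S$ given $\mathcal G_S$.

It follows that, given $X$, we can sample the $Z_S$ in order of size, each from its conditional distribution given
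$\mathcal G_S$, using an independent uniform variable $u_S$. The layer on a $j$-element set $S$ then has the form
$g_j(X_S,(u_T)_{T\subseteq S})$, where $g_j$ is Borel and $S$ is enumerated increasingly. By exchangeability, the same functions
produce the correct law for any linear order of the vertices. Given $\gamma>0$, choose functions $g'_j$ that inspect only a
finite set $\Pi_0$ of auxiliary vertices and differ from $g_j$ with probability at most $\gamma$.

Now choose, independently, a uniformly random linear order of $A_n$, a uniformly random map $\Pi_0\to A_n$, and uniform
variables $u_S$ for $S\subseteq A_n$. Use the $g'_j$ to interpret the symbols of $\tau\setminus\sigma$. This gives a random
expansion $\mcA'_n$. Sample $2l$ elements of $A_n$. With probability $1-o(1)$ they are distinct, and their order is then uniform
and independent of the $\sigma$-structure on them and $\Pi_0$. The distribution of that structure converges to that of $X$ on
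$[2l]\cup\Pi_0$. Hence
\[
d_{2l}(\mbbE\mu_{\mcA'_n},\mu)\leq2^{2l}\gamma+o(1).
\]
Both $\mu_{\mcA'_n}$ and $\mu$ are dissociated. So, for each event $H$ on $[l]$, the first two moments of $\mu_{\mcA'_n}(H)$ are
within this error of $\mu(H)$ and $\mu(H)^2$. Choose first $l$ large, then $\gamma$ small, and then $n$ large. By Chebyshev's
inequality, some outcome satisfies $d(\mu_{\mcA'_n},\mu)<\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{finite classes}]
Let $\Lambda$ be the set of limits of sequences $\mu_{\mcA_n}$ with $\mcA_n\in\mbC$ and $|A_n|\to\infty$. Its members are dissociated.
By Lemma~\ref{moments}(ii), under each of them $t_\varphi\in C_\varphi$ almost surely. By Lemma~\ref{moments}(i), every countable
mixture of members of $\Lambda$ therefore has finite-valued densities. By Theorem~\ref{representation}, it is a finite mixture of
reducts of laws of pure networks. Lemma~\ref{moments}(iii) now shows that $\Lambda$ is finite, and that each of its members is the
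reduct of the law of a pure network. Choose one such network for each member.

If the conclusion failed for some $\varepsilon$, compactness would give counterexamples $\mcA_n$ with $|A_n|\to\infty$ and
$\mu_{\mcA_n}$ converging to a member of $\Lambda$. This contradicts Lemma~\ref{lifting}.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}

\noindent
{\em (1) implies (3).} The formula $\am(\varphi:\bar y:\top)$ belongs to $coPLA^*(\sigma)$, and a basic formula has finitely
many possible values.

\smallskip\noindent
{\em (2) implies (3).} By Assumption~\ref{assumption}(a), a quantifier-free $\varphi(\bar x,\bar y)$ is asymptotically equivalent
to some $\bigwedge_i(\varphi_i\to c_i)$. With high probability, $\neg\varphi$ therefore defines the same set as the disjunction of
the $\varphi_i$ with $c_i<1/2$. Apply Assumption~\ref{assumption}(b) to the conjunctions of these $\varphi_i$, and use
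inclusion--exclusion.

\smallskip\noindent
{\em (3) implies (4).} There are countably many quantifier-free formulas. A diagonal argument gives sets $\mbY_n\subseteq\mbW_n$
with $\mbbP_n(\mbY_n)\to1$ such that, for every $\varphi$, the distance from $t^\mcA_\varphi(\bar a)$ to $C_\varphi$ tends to 0 uniformly
in $\mcA\in\mbY_n$ and $\bar a$. A density of $\mcA_{\bar a}$ is a density of $\mcA$ with $\bar a$ among its roots. So
Theorem~\ref{finite classes} applies to the class of all $\mcA_{\bar a}$ with $\mcA\in\bigcup_n\mbY_n$ and $\bar a\in A^k$.

\smallskip\noindent
{\em (4) implies (1), (2) and the last assertion.} Let $\Lambda_k$ be the finite set of $\sigma_k$-reducts of the laws of the
networks in~(4). By a diagonal argument, choose $\mbY_n$ with $\mbbP_n(\mbY_n)\to1$ such that, for every $k$, the distance from
$\mu_{\mcA_{\bar a}}$ to $\Lambda_k$ tends to 0 uniformly in $\mcA\in\mbY_n$ and $\bar a\in D_n^k$. Let $\tp(\bar a)\in\Lambda_k$ be a law
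nearest to $\mu_{\mcA_{\bar a}}$.

For real functions $u,v$ of pairs $(\mcA,\bar a)$, write $u\simeq v$ if $u-v$ tends to 0 uniformly in $\mcA\in\mbY_n$ and $\bar a$.
Call $u$ {\em determined} if $u\simeq v$ for some linear combination $v$ of densities. Averaging a density over some of its roots
gives a density. So averages of determined functions are determined, and the notion is unaffected by dummy variables.

We claim that $u$ is determined if and only if $u\simeq c(\tp(\bar a))$ for some function $c$ on $\Lambda_k$. Every density is within
$O(1/|A|)$ of $\mu_{\mcA_{\bar a}}(H)$ for a finitary event $H$, which gives one direction. Conversely, every $\mu_{\mcA_{\bar a}}(H)$ is a
density, and finitely many events $H$ separate the members of $\Lambda_k$. So $c(\tp(\bar a))\simeq v$ for a polynomial $v$ in
densities. A product of densities is a density, which proves the claim.

In particular, for $\mu\in\Lambda_k$ there is a linear combination $p_\mu$ of densities with $p_\mu\simeq\one[\tp(\bar a)=\mu]$. Its
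truncation to $[0,1]$ is given by a formula. Apply to this formula, over a dummy variable, the aggregation function that returns 1
if some entry exceeds $1/2$ and 0 otherwise. We get a 0/1-valued formula $\theta_\mu(\bar x)\in PLA^*(\sigma)$. For large $n$ and
$\mcA\in\mbY_n$, it holds of $\bar a$ exactly when $\tp(\bar a)=\mu$.

Let $L_0$ be the set of determined 0/1-valued formulas. By the claim, it contains $\bot$ and all $\theta_\mu$, it is closed under
Boolean operations, and it has at most $2^{|\Lambda_k|}$ asymptotically inequivalent formulas in $k$ given variables. Every determined
formula is asymptotically equivalent to an $L_0$-basic formula
\[
\bigwedge_{\mu\in\Lambda_k}\big(\theta_\mu(\bar x)\to c(\mu)\big).
\]
As averages of determined functions are determined, Assumption~\ref{assumption}(b) holds with the formulas $\theta_\mu$.

It remains to show that every formula of $coPLA^*(\sigma)$ is determined. This gives both (1) and Assumption~\ref{assumption}(a).
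Constants and atomic formulas are determined, and by the claim continuous connectives preserve this property. Consider
$F(\varphi_1,\ldots,\varphi_m:\bar y:\top)$, where $F$ is continuous and $\varphi_i(\bar a,\bar b)\simeq c_i(\tp(\bar a\bar b))$ with $c_i$
taking values in $[0,1]$. For $\nu\in\Lambda_{k+|\bar y|}$, the proportion of $\bar b$ with $\tp(\bar a\bar b)=\nu$ is determined, so it
is $\simeq\alpha(\tp(\bar a),\nu)$ for some function $\alpha$.

Take any sequence of pairs $(\mcA_n,\bar a_n)$, over infinitely many $n$, with $\mcA_n\in\mbY_n$ and $\tp(\bar a_n)=\mu$. The lists of values
of $\varphi_i(\bar a_n,\bar y)$ are convergence testing. The parameters are the distinct values $c$ of $c_i$, with frequencies
$\sum_{\nu:\,c_i(\nu)=c}\alpha(\mu,\nu)$. So the values of $F$ converge to a number that depends only on $\mu$. As this holds along every
such sequence and $\Lambda_k$ is finite, the convergence is uniform. By the claim, the formula is determined.
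\hfill$\square$

\section{Conclusion}

\noindent
For unconditional continuous aggregation over a finite relational signature, the sufficient condition of \cite{KW} is also
necessary. The distributions that satisfy it are those whose structures, over any fixed number of parameters, are with high
probability reducts of quasirandom structures for finitely many networks. Allowing an arbitrary sublogic $L_0$ gives no more
distributions than allowing finitely many formulas in each tuple of variables.

Two limitations remain. Conditioning on a set of vanishing density, or using maximum and minimum, can reveal sparse structure
that the networks do not describe. For logics that add such aggregations we have shown only that our condition is necessary.
Also, the proof gives no rate of convergence and does not make the hidden relations definable. It would be interesting to know
whether Corollary~\ref{regularity} holds with a polynomially small error whenever the counting estimates of the class do.

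\end{document}
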